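\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\T{{\mathrm T}}
\def\Id{\mathbf 1}
\def\F{\mathbb F}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\tr{\operatorname{tr}}
\def\avg{\operatorname{avg}}
\def\epsilon{\varepsilon}
\def\phi{\varphi}

\title{A pseudorandom algorithm for principal component analysis,\\
and smoothed analysis with optimal seed length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms for principal component analysis begin with a random test
matrix, yet in practice seem to need very little of its randomness. We determine
how much they need. From $O(\log(m/\delta))$ random bits we construct a test
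matrix with exactly $k$ rows. With probability $1-\delta$, $i$ power iterations
then yield a rank-$k$ approximation to any $m\times n$ matrix whose
spectral-norm error is within a factor $((k/\delta)^C m)^{1/(4i+2)}$ of the best
possible. The number of bits is optimal up to a constant factor. The main
ingredient is an explicit substitute for Gaussian noise, with a seed of
logarithmic length, which controls the two least singular values of any matrix
to which it is added. Consequently, an explicit list of polynomially many
perturbations regularizes the condition number, the eigenvalue gaps, and the
eigenvectors of every matrix of a given size.
\end{abstract}

\noindent{\bf Key words.} PCA, low rank, pseudorandom, least singular value,
smoothed analysis, pseudospectrum

\noindent{\bf AMS subject classifications.} 65F15, 65C10, 68W20, 60B20

\section{Introduction}

Let $A$ be a real $m\times n$ matrix, and let $k<m\le n$. The computational task
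in principal component analysis (PCA) is to find a matrix $B$ of rank at most
$k$ for which the spectral norm $\|A-B\|$ is near its least possible value, the
singular value $\sigma_{k+1}$ of $A$. Rokhlin, Szlam, and Tygert~\cite{RST} draw
a Gaussian $l\times m$ matrix $G$, with $l$ slightly greater than $k$, extract
$B$ from $G(AA^\T)^iA$, and prove that with high probability
\begin{equation}\label{rst}
\|A-B\|\le C\,m^{1/(4i+2)}\,\sigma_{k+1},
\end{equation}
where $C$ depends on the parameters of the algorithm. They also report that, in
their experiments, the accuracy hardly depends on how good the source of random
numbers is. Some randomness is indispensable, since any fixed $G$ annihilates
some nonzero $A$. We ask how much.

With enough oversampling, limited independence is known to suffice. The
embeddings of~\cite{NN} use $O(\log m)$ bits with $l$ of order $k^2$, or
polylogarithmically many bits with $l=k\log^{O(1)}k$. These results rest on
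concentration of the singular values of $GU$, where the columns of $U$ are the
$k$ leading left singular vectors of $A$. When $l=k+O(1)$, as in~\cite{RST}, the
matrix $GU$ is nearly square and its singular values do not concentrate.
Algebraic constructions~\cite{GR} make a square $GU$ invertible using few bits,
but supply no polynomial bound on the norm of the inverse.

The same difficulty is central to smoothed analysis. Adding Gaussian noise to an
arbitrary $n\times n$ matrix $M$ makes its condition number polynomial in
$n$~\cite{SST}. It also separates the eigenvalues and makes the eigenvectors
polynomially well conditioned, an effect called pseudospectral
shattering~\cite{BGKS}. Chenakkod, Derezi\'nski, Dong, and Rudelson~\cite{CDDR}
ask how many random bits a perturbation needs in order to control the condition
number of every $M$, and show that $O(n\log n)$ suffice for a constant
probability of failure. For shattering with polynomial bounds, Shah, Srivastava,
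and Zeng~\cite{SSZ} perturb $n^{1+\alpha}$ entries, for any fixed $\alpha>0$.
(Colbrook~\cite{Col} gives a deterministic shattering algorithm, which computes
the perturbation from $M$ in about $n^3$ operations. Our perturbations do not
depend on $M$.)

We show that logarithmically many bits suffice for all three problems. In the
following statements, $C$ is an absolute constant and $\delta\le1/2$ is the
probability of failure for an arbitrary input.
\begin{enumerate}
\item From $O(\log(m/\delta))$ bits we construct a $k\times m$ matrix $G$ for
which
\begin{equation}\label{main}
\|A-B\|\le\bigl((k/\delta)^C\,m\bigr)^{1/(4i+2)}\,\sigma_{k+1}.
\end{equation}
There is no oversampling, and the power of $m$ is that of~(\ref{rst}).
\item From $O(\log(n/\delta))$ bits we construct an $n\times n$ matrix $W$ with
$\|W\|\le1$ for which $\|(M+W)^{-1}\|\le(n/\delta)^C$.
\item From $O(\log(n/(\gamma\delta)))$ bits we construct a perturbation of norm
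at most $\gamma$ after which, if $\|M\|\le1$, the reciprocals of the eigenvalue
gaps and the condition number of the eigenvectors are at most
$(n/(\gamma\delta))^C$.
\end{enumerate}
The numbers of bits in items 1 and 2 are optimal up to a constant factor,
jointly in the dimension and $\delta$. In particular, item 2 answers the
question of~\cite{CDDR} for polynomial condition numbers. Logarithmic length is
also exactly what permits enumerating all seeds in polynomial time. We thus
obtain explicit lists of polynomially many matrices, almost all of which work
for any given input. All three results follow from Theorem~\ref{generator}.

The matrix $W$ is a sum of logarithmically many terms of geometrically
decreasing size. Each term uses $O(1)$ fresh bits, and is likely to lift a fixed
fraction of the singular values that remain small. So few bits can do this only
after the corresponding singular subspaces have been compressed into a space of
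comparable dimension, and compression by a factor $3^r$ costs $O(r)$ bits. We do
not draw these bits afresh, but reuse those drawn about $r$ steps earlier. This
is legitimate because the present singular subspaces lie almost inside slightly
larger subspaces that were determined before those bits were drawn.

Several ingredients have precedents. We use the quantum expanders of Gross and
Eisert~\cite{GE}, and a second-moment calculation in the manner of~\cite{AMS}.
Reducing dimension in stages is familiar from~\cite{KMN}, and geometrically
graded seeds from~\cite{NZ}. The plan of repeating a cheap, imperfect step while
continually repairing its mistakes was suggested by~\cite{AKS}, and covering bad
times by disjoint intervals is a device used in~\cite{Sch}. The passage from
singular values to shattering follows~\cite{SSZ}.

Our constants are enormous, and we report no numerical experiments. The power of
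$n$ in item 2 is much worse than the linear dependence obtained in~\cite{SST}
and~\cite{CDDR} with more randomness. Our results concern the generator
constructed below, not the generators in common use.

We write $\Id$ for an identity matrix, $\|\cdot\|_F$ for the Frobenius norm,
$\sigma_j(M)$ for the $j$th greatest singular value of $M$, and $\preceq$ for
the semidefinite order. The field $\F$ is $\mathbb R$ or $\mathbb C$, and $\phi$
is $1$ or $2$, respectively. Arithmetic is exact, with roots of unity available.

Section~\ref{prelims} assembles the tools. Section~\ref{apparatus} constructs
$W$ and bounds the least singular values of $M+W$. Section~\ref{algorithm} gives
the algorithm for PCA, the lower bounds, and the application to eigenvalue
problems. Two lemmas from Section~\ref{apparatus} are proven in the appendix,
Section~\ref{appendix}.

\section{Preliminaries}\label{prelims}

Subsection~\ref{expanders} concerns expanders, Subsection~\ref{reduction}
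concerns reduction of dimension, and Subsection~\ref{power} recalls a bound for
power iteration. We call an integer \emph{admissible} if it is twice a power of
$3$.

\subsection{Quantum expanders}\label{expanders}

The following lemma is due to Gross and Eisert; see Observation~1 and
Sections~1.2 and~3 of~\cite{GE}.

\begin{lemma}\label{ge}
Suppose that $d$ is odd.

Then, there are eight explicit unitary $d\times d$ matrices $V_1,\dots,V_8$,
each a product of $O(1)$ diagonal matrices and discrete Fourier transforms, such
that $\|\frac18\sum_p V_pXV_p^*\|_F\le\frac{5\sqrt2}{8}\|X\|_F$ for every complex
$d\times d$ matrix $X$ with $\tr X=0$.
\end{lemma}

We will need the following real version.

\begin{lemma}\label{list}
Suppose that $d$ is admissible and $x$ is a positive integer.

Then, there is an explicit list $\mathcal L(d,x)$ of at most $3^{19x}$ real
orthogonal $d\times d$ matrices $U_\nu$, indexed by a set depending only on $x$,
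such that
\begin{equation}\label{mix}
\Bigl\|\avg_\nu U_\nu XU_\nu^\T-\frac{\tr X}{d}\,\Id\Bigr\|_F\le3^{-x}\|X\|_F
\end{equation}
for every complex $d\times d$ matrix $X$. Applying $U_\nu$ or $U_\nu^\T$ to a
vector costs $O(xd\log d)$ operations.
\end{lemma}

\begin{proof}
Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. The list consists of all products
of $9x$ matrices from Lemma~\ref{ge}, followed optionally by multiplication by
$\sqrt{-1}$, and then optionally by complex conjugation. Its length is
$4\cdot8^{9x}\le3^{19x}$. By separating real and imaginary parts, we may assume
that $X$ is real. Multiplication by $\sqrt{-1}$ commutes with the $V_p$, and
averaging over it projects $X$ orthogonally onto the complex-linear maps,
preserving the trace. Since $(5\sqrt2/8)^9<1/3$, averaging over the products
brings the result within $3^{-x}\|X\|_F$ of a complex multiple of the identity
with the same trace. Averaging over conjugation replaces that multiple with its
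real part, and does not increase the error.
\end{proof}

The following lemma finds two members of the list whose compressions to given
large subspaces are robustly linearly independent.

\begin{lemma}\label{two}
Suppose that $X$ and $Y$ are $d\times a$ matrices over $\F$ with orthonormal
columns, $d$ is admissible, $d\le\kappa a$, and $3^{-x}\le1/(12\kappa)$. Suppose
further that $j\in\{1,2\}$ and $j\le a$.

Then, there is a set of $j$ indices of $\mathcal L(d,x)$ such that every vector
$g$ supported on that set satisfies
\begin{equation}\label{twobound}
\Bigl\|X^*\Bigl(\sum_\nu g_\nu U_\nu\Bigr)Y\Bigr\|_F
\ge\frac{\sqrt a}{48\kappa}\,\|g\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_\nu=X^*U_\nu Y$, so that $\|Z_\nu\|\le1$. Applying~(\ref{mix}) to $YY^*$
gives $\avg\|Z_\nu\|_F^2\ge a^2/d-3^{-x}a\ge a/(2\kappa)$. Let $Z$ be a $Z_\nu$
of greatest Frobenius norm. Since $\kappa\ge1$, its index serves for $j=1$.

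For $j=2$, write $Z_\nu=c_\nu Z+D_\nu$ with $\tr(Z^*D_\nu)=0$; then
$|c_\nu|\le1$. Assume that $\|D_\nu\|_F<\sqrt a/(24\kappa)$ for all $\nu$. Then
$c=\avg|c_\nu|^2$ satisfies $c\|Z\|_F^2\ge a/(4\kappa)$. Let $H$ be a Hermitian
matrix of trace zero with eigenvalues $\pm1$ on the $2\lfloor a/2\rfloor$ leading
right singular vectors of $Z$, and $0$ on the remaining one, if any. Then
$\|ZHZ^*\|_F^2\ge\frac12\sum_p\sigma_p(Z)^4\ge\|Z\|_F^4/(2a)$, so
$c\|ZHZ^*\|_F\ge\sqrt a/(6\kappa)$. On the other hand,
\[
|c_\nu|^2ZHZ^*=Z_\nu HZ_\nu^*-D_\nu HZ_\nu^*-c_\nu ZHD_\nu^* .
\]
Averaging, and applying~(\ref{mix}) to $YHY^*$, yields the contradiction
$c\|ZHZ^*\|_F<3^{-x}\sqrt a+\sqrt a/(12\kappa)\le\sqrt a/(6\kappa)$. Hence
$\|D_\nu\|_F\ge\sqrt a/(24\kappa)$ for some $\nu$, and~(\ref{twobound}) follows
from
\[
\|g_0Z+g_1Z_\nu\|_F\ge\max(|g_0+c_\nu g_1|,|g_1|)\,\|D_\nu\|_F
\ge\tfrac12\max(|g_0|,|g_1|)\,\|D_\nu\|_F.\qedhere
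\]
\end{proof}

\subsection{Reduction of dimension}\label{reduction}

The following lemma provides a map that is nearly isometric on most of a given
subspace. The number of bits depends on the ratio of the dimensions, not on the
dimensions themselves. From now on,
\begin{equation}
\chi=3^{41}.
\end{equation}

\begin{lemma}\label{condense}
Suppose that $b$, $h$, and $J$ are positive integers, $h$ is even, $r=Jb$, and
$3^{b/20}\ge4Jhr$. Suppose further that $d$ and $D$ are admissible, with
$d\le D\le3^{3r}d$.

Then, there is an explicit real $d\times D$ matrix $S$, determined by $130hr$
random bits and always satisfying $\|S\|^2\le\chi^r$, with the following
property. Any fixed subspace of $\F^D$ of dimension $u\le3^{-b}d$ contains, with
probability at least $1-3^{-hb/5}$, a subspace of codimension at most
$3^{-b/5}u$ on which
\begin{equation}\label{iso}
\bigl|\,\|Sv\|-\|v\|\,\bigr|\le\|v\|/r .
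\end{equation}
Applying $S$ or $S^\T$ to a vector costs $3^{38b}D\,(hr\log D)^{O(1)}$
operations.
\end{lemma}

\begin{proof}
We take $S$ to be a product of $J$ independent factors. Each maps an admissible
dimension $Kd'$ to an admissible dimension $d'\ge d$, with $K\le3^{3b}$. To
define such a factor, let $N\le3^{38b}$ be the length of $\mathcal L(d',2b)$.
Let $F_1,\dots,F_{KN}$ be the matrices
$N^{-1/2}(0|\cdots|U_\nu|\cdots|0)$, with $U_\nu$ in any one of the $K$ blocks,
so that $\sum_pF_p^\T F_p=\Id$. The factor is $S'=\sum_pe_pF_p$, where the $e_p$
are $2h$-wise independent uniform signs. Since $KN\le\chi^b\le2^{65b}$, these
signs can be read from the values of a random polynomial of degree less than
$2h$ over the field with $2^{65b}$ elements. This takes $130hb$ bits. Also,
$\|S'\|^2\le KN\le\chi^b$, and the cost is as stated.

Let $V$ be a $Kd'\times u'$ matrix with orthonormal columns, where $u'\le u$, and
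let $\Delta=V^*S'^\T S'V-\Id=\sum_{p\ne p'}e_pe_{p'}V^*F_p^\T F_{p'}V$. Divide
$V$ into $K$ blocks $V_1,\dots,V_K$ of $d'$ rows, and put $X=\sum_pV_pV_p^*$.
Then $\tr X\le u$ and $0\preceq X\preceq K\Id$, so $\|X\|_F^2\le Ku$.
By~(\ref{mix}),
\begin{multline*}
\E\|\Delta\|_F^2\le2\sum_{p,p'}\|V^*F_p^\T F_{p'}V\|_F^2
=2\,\|\avg_\nu U_\nu XU_\nu^\T\|_F^2\\
\le2\,(u^2/d'+3^{-4b}Ku)\le4\cdot3^{-b}u .
\end{multline*}
The quantity $\|\Delta\|_F^h$ is a polynomial of degree at most $2h$ in the
signs, so its mean is the same as for independent signs. Bonami's inequality
\cite[Theorem 9.21]{OD} states that $(\E f^h)^{1/h}\le(h-1)(\E f^2)^{1/2}$ for
any real quadratic polynomial $f$ in independent uniform signs. Applying it to
the real and imaginary parts of the entries of $\Delta$, and using Minkowski's
inequality, yields $(\E\|\Delta\|_F^h)^{1/h}\le h\,(\E\|\Delta\|_F^2)^{1/2}$.
Thus $\|\Delta\|_F^2\le4\cdot3^{-b/2}u$, except with probability
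$(h3^{-b/4})^h$. In that case, at most $4\cdot3^{-b/4}u$ eigenvalues of $\Delta$
exceed $3^{-b/8}$ in modulus. On the subspace corresponding to the other
eigenvalues, $S'$ changes lengths by a relative amount at most
$3^{-b/8}\le1/(4Jr)$.

We apply this argument to the $J$ factors in turn, each time with the image of
the subspace retained so far. The total codimension is at most
$4J3^{-b/4}u\le3^{-b/5}u$, the probability of failure is at most
$J(h3^{-b/4})^h\le3^{-hb/5}$, and the distortions combine to give~(\ref{iso}).
\end{proof}

The following lemma is the second-moment estimate of~\cite{NN}.

\begin{lemma}\label{hash}
Suppose that each column of a $d\times m$ matrix $H$ has one nonzero entry,
equal to $\pm1$. Suppose further that the positions are uniform and pairwise
independent, and that the signs are uniform, four-wise independent, and
independent of the positions.

Then, $\E\|U^\T H^\T HU-\Id\|_F^2\le(k^2+k)/d$ for every real $m\times k$ matrix
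$U$ with orthonormal columns.
\end{lemma}

\subsection{Power iteration}\label{power}

The following lemma is standard; compare~\cite{RST} and~\cite{HMT}.

\begin{lemma}\label{powerlemma}
Suppose that the columns of $U_1$ are $k$ leading left singular vectors of a
real $m\times n$ matrix $A$, and that $G$ is a real $k\times m$ matrix with
$GU_1$ invertible. Suppose further that $Q$ has orthonormal columns whose span
contains the range of $(G(AA^\T)^iA)^\T$.

Then,
\begin{equation}\label{powerbound}
\|A-AQQ^\T\|\le\bigl(1+\|G\|\,\|(GU_1)^{-1}\|\bigr)^{1/(2i+1)}\sigma_{k+1}(A).
\end{equation}
\end{lemma}

\begin{proof}
Let $B=(AA^\T)^iA$ and $F=U_1(GU_1)^{-1}$. If $x$ is a unit vector with
$Q^\T x=0$, then $GBx=0$, so $Bx=(\Id-FG)(\Id-U_1U_1^\T)Bx$. Hence
$\|Bx\|\le(1+\|F\|\|G\|)\,\sigma_{k+1}(A)^{2i+1}$. Jensen's inequality gives
$\|Ax\|^{2i+1}\le\|Bx\|$.
\end{proof}

\section{Mathematical apparatus}\label{apparatus}

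This section is devoted to the following theorem. For $j=1$, the power of
$\epsilon$ in~(\ref{tail}) is within a factor $1-\beta$ of the power for
Gaussian noise. No bound on $\|M\|$ is required.

\begin{theorem}\label{generator}
Suppose that $0<\beta\le1/10$, $n\ge2$, and $0<\epsilon_0\le1/2$.

Then, there is an explicit $n\times n$ matrix $W$ over $\F$, determined by at
most $C\log(n/\epsilon_0)$ random bits and always satisfying $\|W\|\le1$, such
that
\begin{equation}\label{tail}
\P\{\sigma_{n+1-j}(M+W)<\epsilon\}\le n^C\,\epsilon^{(1-\beta)j\phi}
\end{equation}
for every $n\times n$ matrix $M$ over $\F$, every $\epsilon\ge\epsilon_0$, and
$j=1,2$. Given the bits, applying $W$ or $W^*$ to a vector costs at most
$Cn^{1+\beta}\log(1/\epsilon_0)$ operations. The constant $C$ depends only on
$\beta$.
\end{theorem}

\subsection{The generator}

Until the end of the proof, we assume that $n=2\cdot3^L$. Let
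$J=\lceil40/\beta\rceil$, let $r_0$ be a multiple of $J$, and define
\begin{equation}\label{constants}
\begin{gathered}
h=2r_0^3,\qquad q=2^{r_0^2},\qquad\rho=\chi^{-r_0},\\
\Gamma=\chi^{137},\qquad\eta=\rho^{44}/q,\qquad\Lambda=q/\rho^{45}.
\end{gathered}
\end{equation}
We take $r_0$ sufficiently large in terms of $\beta$ alone. Every inequality
below among these constants holds for all large $r_0$, because $\log\Gamma$,
$\log(1/\rho)$, $\log q$, and $h$ grow like $1$, $r_0$, $r_0^2$, and $r_0^3$.
The letter $r$ will range over $r_0,4r_0,16r_0,\dots$, and the letter $s$ over
$0,1,\dots,L$. We set $d_{s,r}=\min(2\cdot3^{s+r},n)$.

The construction has four steps.
\begin{enumerate}
\item For each integer $p$, let $\xi_p$ be an independent string of $130h$
random bits. For each integer $\tau$, define a $d_{s,r}\times d_{s,4r}$ matrix
$S_{\tau,s,r}$ as follows. If $s+r\ge L$, it is the identity. Otherwise, we call
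it \emph{nontrivial}, and it is the matrix of Lemma~\ref{condense}, with $b=r/J$,
generated by the strings $\xi_p$ with $\tau-2r<p\le\tau-r$.
\item Form the $d_{s,r}\times n$ products
\begin{equation}
T_{\tau,s,r}=S_{\tau,s,r}\,S_{\tau,s,4r}\,S_{\tau,s,16r}\cdots,
\qquad R_{t,s}=T_{t,s,r_0}.
\end{equation}
\item For each $t\ge0$, draw an array $g_t=(g_{t,c,\nu})$, where $c$ is a residue
modulo $2r_0$ and $\nu$ indexes the lists $\mathcal L(\cdot,2r_0)$. The real
parts of the entries (and the imaginary parts, if $\F=\mathbb C$) are independent
and uniform on $\{0,1,\dots,q-1\}/(2q)$. With $U_\nu^{(s)}$ denoting the members
of $\mathcal L(d_{s,r_0},2r_0)$, define
\begin{equation}\label{Wt}
W_t=\rho^{40}\sum_{s=0}^L\chi^{-4s}\,R_{t,s}^\T
\Bigl(\sum_\nu g_{t,\,s\bmod2r_0,\,\nu}\,U_\nu^{(s)}\Bigr)R_{t,s}.
\end{equation}
\item With $t_{\max}=\lceil\log_\Lambda(1/\epsilon_0)\rceil$, output
\begin{equation}
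W=\chi^{-2L}\sum_{0\le t<t_{\max}}\Lambda^{-t}\,W_t .
\end{equation}
\end{enumerate}
The term with index $s$ in~(\ref{Wt}) is the useful one when about $3^s$ small
singular values remain. As this number is unknown, we include every $s$.

The matrix $W$ depends only on the $\xi_p$ with $-2L<p<t_{\max}$ and the $g_t$
with $t<t_{\max}$, each of which consists of a bounded number of bits. Every
nontrivial factor has $r<L$, so that $3^{38r/J}\le n^{0.95\beta}$. This
establishes the counts of bits and operations in Theorem~\ref{generator}.

\subsection{A moving norm}

The matrices $R_{t,s}$ roughly preserve the length of a typical vector, but
their norms are large. We therefore measure vectors in a norm that accounts for
the products in use near time $t$. Define
\begin{equation}\label{metric}
P_t=\sum_s\sum_r\sum_{|\tau-t|\le r}
\chi^{-4s-17\max(r,\;8|\tau-t|-3r)}\;T_{\tau,s,r}^\T T_{\tau,s,r},
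\end{equation}
and $\|v\|_t=\|P_t^{1/2}v\|$. Fix $M$, and put
\begin{gather*}
M_t=\chi^{2L}M+\sum_{0\le p<t}\Lambda^{-p}W_p,\\
B_t=\Lambda^tP_t^{-1/2}M_tP_t^{-1/2},\qquad E_t=P_t^{-1/2}W_tP_t^{-1/2}.
\end{gather*}
Let $a_t$ be the number of singular values of $B_t$ that are less than $1$. Let
$\mathcal N_t$ be the image under $P_t^{-1/2}$ of the span of the corresponding
right singular vectors, and define $\mathcal N_t'$ likewise using the left
singular vectors. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the
$\xi_p$ with $p\le t$ and the $g_p$ with $p<t$. Since $T_{\tau,s,r}$ is
$\mathcal F_{\tau-r}$-measurable, $P_t$ and $B_t$ are $\mathcal F_t$-measurable.

The following lemma holds for all values of the bits. It shows that large
singular values stay large, and that vectors which are nearly null now were
nearly null at every earlier time.

\begin{lemma}\label{always}
Suppose that $t\ge0$.

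Then, the following statements hold.
\begin{enumerate}
\item[(a)] $\Gamma^{-1}P_t\preceq P_{t+1}\preceq\Gamma P_t$, and
$\chi^{-4L}\rho^{17}\Id\preceq P_t\preceq\chi^{2L}\Id$.
\item[(b)] $E_t$ is a linear function $E_t(g)$ of the array $g=g_t$, and
$\|E_t(g)\|\le\rho^{22}\|g\|_\infty$.
\item[(c)] $\sigma_l(B_{t+1})\ge\sigma_l(B_t+E_t)/\eta$ for every $l$. If
$\sigma_l(B_t)\ge1$, then $\sigma_l(B_{t+1})\ge q\,\sigma_l(B_t)$. In particular,
$a_{t+1}\le a_t$.
\item[(d)] $\|B_pP_p^{1/2}v\|\le\|v\|_p$ for all $v\in\mathcal N_t$ and
$0\le p\le t$. The same holds for $B_p^*$ and $\mathcal N_t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weight of a term common to $P_t$ and $P_{t+1}$ changes by a factor of at
most $\chi^{136}$. A term occurring in only one of the two sums has weight
$\chi^{-4s-85r}$. The term with indices $(\tau,s,4r)$ then occurs in both, with
weight $\chi^{-4s-68r}$, and dominates it because $\|S_{\tau,s,r}\|^2\le\chi^r$.
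As $\chi^{136}+1\le\Gamma$, the first claim follows. The lower bound on $P_t$ is
the term $(t,L,r_0)$. The upper bound holds because the weights sum to less than
$1$ and $\|T_{\tau,s,r}\|^2\le\chi^{4L/3}$.

(b) The inner sum in~(\ref{Wt}) has norm at most $\|g\|_\infty/\rho$, and
$\sum_s\chi^{-4s}R_{t,s}^\T R_{t,s}\preceq\rho^{-17}P_t$. The claim follows from
the Cauchy--Schwarz inequality.

(c) We have $B_{t+1}=\Lambda D(B_t+E_t)D^\T$, where $D=P_{t+1}^{-1/2}P_t^{1/2}$
has no singular value below $\Gamma^{-1/2}$. Combine this with
$\Lambda/\Gamma\ge1/\eta\ge2q$ and $\|E_t\|\le1/2$.

(d) The claim holds for $p=t$ by definition. If it holds for $p+1$, then (a) and
(b) give
\[
\Lambda^p\|P_p^{-1/2}M_pv\|
\le\Lambda^p\|P_p^{-1/2}M_{p+1}v\|+\|E_p\|\,\|v\|_p
\le(\Gamma/\Lambda+\rho^{22})\,\|v\|_p\le\|v\|_p .
\]
The proof for the adjoints is identical.
\end{proof}

\subsection{The principal lemmas}

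We track $a_t$ by an upper bound that decreases slowly:
\begin{equation}
\alpha_0=n,\qquad\alpha_{t+1}=\max\bigl(a_{t+1},(1-\rho)\alpha_t\bigr),\qquad
s_t=\max(0,\lfloor\log_3\alpha_t\rfloor).
\end{equation}
Thus $a_t\le\alpha_t$ and $(1-\rho)\alpha_t\le\alpha_{t+1}\le\alpha_t$. Step $t$
\emph{succeeds} if $a_{t+1}\le(1-\rho)\alpha_t$, and \emph{fails} otherwise.

For $p\ge r$, let $\mathcal U_{p,r}$ be the image under $P_p^{-1/2}$ of the span
of the left and right singular vectors of $B_p$ whose singular values are less
than $q^r$. By Lemma~\ref{always}(c),
\begin{equation}\label{dimU}
\dim\mathcal U_{p,r}\le2a_{p-r}.
\end{equation}
A nontrivial factor $S_{\tau,s,r}$ with $p=\tau-2r\ge r$ is \emph{bad} if the
subspace $T_{\tau,s,4r}\,\mathcal U_{p,r}$ satisfies the dimension hypothesis of
Lemma~\ref{condense} but contains no subspace of the kind described there. The
subspace $T_{\tau,s,4r}\,\mathcal U_{p,r}$ is $\mathcal F_p$-measurable, while the
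bits of the factor are independent of $\mathcal F_p$. Hence
\begin{equation}\label{bad}
\P\{S_{\tau,s,r}\text{ is bad}\mid\mathcal F_{\tau-2r}\}\le3^{-hr/(5J)}.
\end{equation}

Let $t\ge4L$. A triple $(\tau,s,r)$ is \emph{relevant} at time $t$ if
$|\tau-t|\le r$ and $|s-s_t|\le r/2$. For a nontrivial relevant factor we have
$r<L$, and so $\tau-2r\ge r$. Time $t$ is \emph{spoiled at level $r$} if some
relevant factor with last index $r$ is bad, and \emph{spoiled} if this happens at
some level. These events belong to $\mathcal F_t$. Since
$|s_t-s_{t-3r}|\le r/2$, the relevant triples at level $r$ belong to an
$\mathcal F_{t-3r}$-measurable set of at most $(2r+1)^2$ triples. Therefore
(\ref{bad}) yields, for $r<L$,
\begin{equation}\label{spoil}
\P\{t\text{ is spoiled at level }r\mid\mathcal F_{t-3r}\}\le3^{-hr/(6J)}.
\end{equation}

The following lemma states that, at an unspoiled time, $R_{t,s_t}$ is nearly
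isometric on most of $\mathcal N_t$, and that the distant values of $s$ are
harmless there. Its proof is in the appendix.

\begin{lemma}\label{placed}
Suppose that $t\ge4L$ is not spoiled and $\alpha_t\ge1$. Write $s=s_t$.

Then, each of $\mathcal N_t$ and $\mathcal N_t'$ has a subspace of codimension at
most $\alpha_t/5$ on which
\begin{gather}
\chi^{2s}\|v\|_t\le2\|v\|,\qquad\|R_{t,s}v\|\ge\|v\|/2,\label{placed1}\\
R_{t,s'}v=0\quad\text{for }s'\le s-2r_0,\label{placed2}\\
\sum_{s'\ge s+2r_0}\chi^{4(s-s')}\|R_{t,s'}v\|^2\le5\rho^2\|v\|^2.\label{placed3}
\end{gather}
\end{lemma}

The next lemma, also proven in the appendix, states that an unspoiled step can
fail only if $j$ particular entries of $g_t$ take particular values.

\begin{lemma}\label{progress}
Suppose that $t\ge4L$ and $j\in\{1,2\}$.

Then, $\P\{\text{step $t$ fails}\mid\mathcal F_t\}\le q^{-j\phi}$ on the event
that $t$ is not spoiled and $a_t\ge j$.
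\end{lemma}

\subsection{The least singular values}

\begin{proof}[Proof of Theorem~\ref{generator}]
We first show that, for all $t\ge0$,
\begin{equation}\label{at}
\P\{a_t\ge j\}\le n^{C'}q^{-(1-\beta/2)j\phi t},
\end{equation}
where $C'$ depends only on $\beta$.

Consider the spoiled times in $[4L,t)$. Take the latest one, say $p$, spoiled at
level $r$, and select the interval $(p-3r,p]$. Repeat with the latest spoiled
time not exceeding $p-3r$, and so on. The selected intervals are disjoint, lie
in $(0,t]$, and cover all the spoiled times. There are at most $3^t$ families of
disjoint intervals of integers in $(0,t]$. By~(\ref{spoil}) and successive
conditioning, a given family of total length $\ell$ is selected with probability
at most $3^{-h\ell/(18J)}$. Thus more than $\beta t/4$ times are spoiled with
probability at most
\begin{equation}\label{few}
3^t\cdot3^{-h\beta t/(72J)}\le q^{-4t}.
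\end{equation}

Now suppose that $a_t\ge j$ and that at most $\beta t/4$ times are spoiled. Since
$\alpha_t\ge1$, at most $\rho^{-1}\ln n$ of the steps before $t$ succeed. Hence at
least $x=(1-\beta/4)t-4L-\rho^{-1}\ln n$ steps $p\in[4L,t)$ are unspoiled, have
$a_p\ge j$, and fail. By Lemma~\ref{progress} and a union bound over sets of
steps, this has probability at most $2^tq^{-j\phi x}$. Combining this bound with
(\ref{few}) and $2\le q^{\beta/4}$ yields~(\ref{at}).

For $t\le t_{\max}$, parts (a) and (b) of Lemma~\ref{always} give
\[
\bigl\|\Lambda^tP_t^{-1/2}(M_{t_{\max}}-M_t)P_t^{-1/2}\bigr\|
\le\rho^{22}\sum_{p\ge0}(\Gamma/\Lambda)^p\le\tfrac12 .
\]
Taking $t=0$ shows that $\|W\|\le1$. Moreover, $M_{t_{\max}}=\chi^{2L}(M+W)$, so
$a_t<j$ implies that
\begin{equation}\label{final}
\sigma_{n+1-j}(M+W)\ge\tfrac12\,\chi^{-6L}\rho^{17}\Lambda^{-t}.
\end{equation}
Choose the greatest $t\ge0$ for which the right-hand side of~(\ref{final}) is at
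least $\epsilon$; then $t\le t_{\max}$. (If there is no such $t$, then
(\ref{tail}) is trivial for large $C$.) Combining~(\ref{at}), (\ref{final}),
$\chi^L\le n^{41}$, and $q\ge\Lambda^{1-\beta/2}$ yields~(\ref{tail}).

If $n$ is not admissible, we construct $\tilde W$ for the next admissible size,
which is less than $3n$, and let $W$ be its leading $n\times n$ block
$\tilde W_{11}$. Suppose that $\|(M+W)v\|<\epsilon\|v\|$ for all nonzero $v$ in a
$j$-dimensional subspace. The vectors $(v,-(x\Id+\tilde W_{22})^{-1}\tilde W_{21}v)$
then show that $\operatorname{diag}(M,x\Id)+\tilde W$ has $j$ singular values less
than $\epsilon$ for all large $x$. There are finitely many seeds, so one $x$
serves for all of them, and~(\ref{tail}) for $W$ follows from~(\ref{tail}) for
$\tilde W$.
\end{proof}

The following corollary turns the perturbation into a test matrix with exactly
$k$ rows.

\begin{corollary}\label{rect}
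Suppose that $k<d$ and $0<\delta\le1/2$. Let $W$ be the real $d\times d$ matrix
of Theorem~\ref{generator} with $\beta=1/10$ and
$\epsilon_0=\epsilon=(\delta/(2d^C))^2$. Let $W_0$ be its leading $k\times(d-k)$
block, and let $\Omega=(\Id\,|\,W_0)$.

Then, for every real $d\times k$ matrix $V$ with orthonormal columns,
$\sigma_k(\Omega V)\ge\epsilon/3$ with probability at least $1-\delta/2$.
\end{corollary}

\begin{proof}
For any real $d\times d$ matrices $X$ and $Y$, with probability at least
$1-\delta/2$,
\begin{equation}\label{pencil}
\|(X+WY)x\|\ge\epsilon\,\|Yx\|\quad\text{for all }x .
\end{equation}
For invertible $Y$, this is~(\ref{tail}) with $M=XY^{-1}$. The general case
follows because there are finitely many seeds, and a seed
violating~(\ref{pencil}) for $Y$ does so for all matrices near $Y$.

Let $V_1$ consist of the first $k$ rows of $V$, and $V_2$ of the others. Take
$X=\operatorname{diag}(V_1,\Id)$, and let $Y$ have $V_2$ as its leading block and
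zeros elsewhere. Given $x_1\in\mathbb R^k$, choose $x_2$ so that the last $d-k$
entries of $(X+WY)(x_1,x_2)$ vanish. Then~(\ref{pencil}) reads
$\|\Omega Vx_1\|\ge\epsilon\|V_2x_1\|$. Also,
$\|V_1x_1\|\le\|\Omega Vx_1\|+\|V_2x_1\|$. Hence
$\|x_1\|\le3\|\Omega Vx_1\|/\epsilon$.
\end{proof}

\section{Description of the algorithm}\label{algorithm}

Subsection~\ref{thealg} gives the algorithm and its accuracy.
Subsection~\ref{costs} counts operations and random bits, and shows that the
latter count is optimal. Subsection~\ref{shatter} treats eigenvalue problems.

\subsection{The algorithm}\label{thealg}

Let $A$ be a real $m\times n$ matrix, with $1\le k<m\le n$, $i\ge0$, and
$0<\delta\le1/2$. The last three of the following five steps are the algorithm
of~\cite{RST} with $l=k$.
\begin{enumerate}
\item Let $d$ be the least power of $2$ not less than $16k^2/\delta$. If $d<m$,
draw the $d\times m$ matrix $H$ of Lemma~\ref{hash}. Otherwise, set $d=m$ and
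$H=\Id$.
\item Independently draw the $k\times d$ matrix $\Omega$ of
Corollary~\ref{rect}, and form $G=\Omega H$.
\item Compute $R=G(AA^\T)^iA$.
\item Compute an $n\times k$ matrix $Q$ with orthonormal columns whose span
contains the range of $R^\T$.
\item Compute a singular value decomposition $AQ=U\Sigma Z^\T$, and set $V=QZ$.
\end{enumerate}

The following theorem is the precise form of~(\ref{main}).

\begin{theorem}\label{pca}
Suppose that $U$, $\Sigma$, and $V$ are produced by these five steps.

Then, with probability at least $1-\delta$,
\begin{equation}
\|A-U\Sigma V^\T\|\le\bigl((k/\delta)^C\,m\bigr)^{1/(4i+2)}\,\sigma_{k+1}(A),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $U_1$ be as in Lemma~\ref{powerlemma}. By Lemma~\ref{hash} and Markov's
inequality, $\sigma_k(HU_1)^2\ge1/2$ except with probability $\delta/2$.
Condition on such an $H$, and apply Corollary~\ref{rect} to an orthonormal basis
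for the range of $HU_1$. Except with a further probability $\delta/2$, we obtain
$\|(GU_1)^{-1}\|\le3\sqrt2/\epsilon$. In addition,
$\|G\|\le\|\Omega\|\,\|H\|_F\le\sqrt{2m}$. Since $U\Sigma V^\T=AQQ^\T$,
(\ref{powerbound}) bounds the error by
$(49m/\epsilon^2)^{1/(4i+2)}\sigma_{k+1}(A)$. Finally, $d\le32k^2/\delta$ and
$k/\delta\ge2$, so $49/\epsilon^2$ is at most a fixed power of $k/\delta$.
\end{proof}

\begin{remark}
The matrix $G$ does not depend on $i$. For any $0<\theta\le1$, the same seed
gives error at most $(1+\theta)\,\sigma_{k+1}(A)$ after
$O(\theta^{-1}\log(m/\delta))$ iterations.
\end{remark}

\subsection{Computational costs}\label{costs}

Step 1 uses $O(\log m)$ random bits, and Step 2 uses $O(\log(k/\delta))$. Forming
$G$ requires applying $W^\T$ to $k$ vectors and copying $m$ columns with signs,
for a total of $O(km^{1.1}\log(k/\delta))$ operations. Steps 3--5 apply each of
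$A$ and $A^\T$ to $(i+1)k$ vectors, and take $O(k^2n)$ further operations. The
algorithm thus uses $O(\log(m/\delta))$ random bits in all.

The following elementary lemma shows that this number is optimal for test
matrices, and that the seed length is optimal for perturbations. Part (c) shows
that no other algorithm using fewer than $m^{0.99}$ products with vectors can
save more than a constant factor.

\begin{lemma}
Suppose that $0<\delta<1$, $1\le k<m\le n$, and each object below is determined
by $b$ random bits.

Then, the following statements hold.
\begin{enumerate}
\item[(a)] If $G$ is $k\times m$, and $GU$ is invertible with probability at
least $1-\delta$ for every $m\times k$ matrix $U$ of rank $k$, then
$2^b\ge m/(2\delta)$.
\item[(b)] If $W$ is $n\times n$, and $M+W$ is invertible with probability at
least $1-\delta$ for every $M$, then $2^b\ge n/\delta$.
\item[(c)] If an algorithm accesses $A$ only through at most $N$ products of $A$
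or $A^\T$ with vectors, and for every $A$ has error at most a finite multiple of
$\sigma_{k+1}(A)$ with probability at least $1-\delta$, then
$2^b\ge\lfloor(m-1)/N\rfloor/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If any $p$ or fewer seeds can be defeated by a single input, then
$\delta2^b\ge p$.

(a) Any $\lfloor(m-1)/k\rfloor$ values of $G$ have a common nonzero null vector.
The range of $U$ can contain $k$ such vectors, and
$k\lfloor(m-1)/k\rfloor\ge m/2$.

(b) Given $n$ seeds, let the $p$th column of $M$ be the negative of the $p$th
column of the $p$th value of $W$.

(c) Run the algorithm on the zero matrix with $\lfloor(m-1)/N\rfloor$ seeds.
Choose unit vectors $u$ and $v$ orthogonal to all the vectors to which it applies
$A^\T$ and $A$, respectively. With these seeds, the outputs for $A=cuv^\T$ do not
depend on $c$. For some $c$ they all differ from $A$, whereas
$\sigma_{k+1}(A)=0$.
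\end{proof}

\subsection{Eigenvalue problems}\label{shatter}

The case $j=2$ of Theorem~\ref{generator} yields pseudospectral shattering. The
deduction is that of Sections~2 and~3 of~\cite{SSZ}; we include it for
completeness.

\begin{theorem}
Suppose that $n\ge2$ and $0<\gamma,\delta\le1/2$.

Then, there is an explicit complex $n\times n$ matrix $W$ with $\|W\|\le1$,
determined by $O(\log(n/(\gamma\delta)))$ random bits, with the following
property. For every complex $M$ with $\|M\|\le1$, with probability at least
$1-\delta$, we have
$M+\gamma W=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$, where
\begin{equation}
\|V\|\,\|V^{-1}\|\le\Bigl(\frac n{\gamma\delta}\Bigr)^{C'},\qquad
\min_{p\ne p'}|\lambda_p-\lambda_{p'}|\ge\Bigl(\frac{\gamma\delta}n\Bigr)^{C'},
\end{equation}
and $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
We use Theorem~\ref{generator} with $\F=\mathbb C$, $\beta=1/10$, and
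$\epsilon_0=\min(x^2,\epsilon)$, where $x$ and $\epsilon$ are fixed powers of
$\gamma\delta/n$ chosen below. Let $A=M+\gamma W$. For $z\in\mathbb C$ and
$y\ge\epsilon_0$, applying~(\ref{tail}) to $(M-z\Id)/\gamma$ gives
\begin{equation}\label{shift}
\P\{\sigma_{n+1-j}(A-z\Id)<y\}\le n^C\gamma^{-4}y^{1.8j}.
\end{equation}

The eigenvalues lie in the disk $|z|\le2$, which has an $(x/2)$-net of at most
$100/x^2$ points. If two eigenvalues are less than $x/2$ apart, both are less
than $x$ from a point $z$ of the net. By Weyl's inequality, the product of the
two least singular values of a matrix is at most the product of the two least
moduli of its eigenvalues. Hence $\sigma_n(A-z\Id)<x^{4/3}$ or
$\sigma_{n-1}(A-z\Id)<x^{2/3}$. By~(\ref{shift}), this occurs at some point of the
net with probability at most $200\,n^C\gamma^{-4}x^{0.4}$. We choose $x$ to make
this at most $\delta/2$.

Now assume that all gaps are at least $x/2$. Let $K$ be the greatest norm of a
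spectral projector of $A$, attained at the eigenvalue $\lambda$. For
$0<|z-\lambda|\le x/(4n)$, the spectral expansion gives
\[
\|(A-z\Id)^{-1}\|\ge K\Bigl(\frac{4n}x-\frac{n-1}{x/2-x/(4n)}\Bigr)
\ge\frac{2nK}x>K .
\]
If $K\ge1/\epsilon$, then the set of $z$ with $|z|\le3$ and
$\sigma_n(A-z\Id)<\epsilon$ therefore has area at least $\pi x^2/(16n^2)$.
By~(\ref{shift}), the mean area of this set is at most
$9\pi n^C\gamma^{-4}\epsilon^{1.8}$. By Markov's inequality, we can choose
$\epsilon$ so that this event has probability at most $\delta/2$. Outside the two
exceptional events, let the columns of $V$ be unit eigenvectors. The rows of
$V^{-1}$ then have norms at most $K$, so $\|V\|\,\|V^{-1}\|\le nK\le n/\epsilon$.
\end{proof}

\section{Appendix}\label{appendix}

Here we prove Lemmas~\ref{placed} and~\ref{progress}. In both proofs, $s=s_t$ and
$\alpha=\alpha_t\ge1$, so that $3^s\le\alpha<3^{s+1}$.

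\begin{proof}[Proof of Lemma~\ref{placed}]
We treat $\mathcal N_t$; the argument for $\mathcal N_t'$ uses adjoints and left
singular vectors instead. Write $|v|=\chi^{2s}\|v\|_t$. We impose two families of
linear constraints on $v\in\mathcal N_t$.

First, consider a nontrivial relevant factor $S=S_{\tau,s',r}$. Let
$T=T_{\tau,s',4r}$ and $p=\tau-2r$, so that $t-3r\le p\le t-r$. Project
$P_p^{1/2}v$ orthogonally onto the right singular vectors of $B_p$ whose singular
values are less than $q^r$. This gives a decomposition $v=w+e$, linear in $v$,
with $w\in\mathcal U_{p,r}$. Parts (d) and (a) of Lemma~\ref{always} yield
\[
\|e\|_p\le q^{-r}\|v\|_p\le q^{-r}\Gamma^{3r/2}\|v\|_t .
\]
The matrix $T^\T T$ occurs in $P_p$ with weight $\chi^{-4s'-68r}$, and
$2s'\le2s+r$. Hence
\begin{equation}\label{leak}
\|Te\|\le\chi^{2s'+34r}\|e\|_p\le\chi^{241r}q^{-r}|v| .
\end{equation}
By~(\ref{dimU}), the subspace $T\mathcal U_{p,r}$ has dimension
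\[
u\le2\alpha_{t-4r}\le2\alpha(1-\rho)^{-4r}\le2\alpha\,3^{r/(10J)},
\]
whereas $S$ has $2\cdot3^{s'+r}\ge\frac23\alpha\,3^{r/2}$ rows. The dimension
hypothesis of Lemma~\ref{condense} therefore holds. As $S$ is not bad,
(\ref{iso}) holds on a subspace of $T\mathcal U_{p,r}$ of codimension at most
$2\alpha\,3^{-r/(10J)}$. We require that $Tw$ lie in this subspace. Over all
nontrivial relevant factors, the number of constraints is at most
\[
\sum_r(2r+1)^2\cdot2\alpha\,3^{-r/(10J)}\le\alpha/10 .
\]
Combining~(\ref{iso}), (\ref{leak}), and $\|S\|+2\le\chi^r$ yields
\begin{equation}\label{onelevel}
\bigl|\,\|STv\|-\|Tv\|\,\bigr|\le\frac{\|Tv\|}r+(\|S\|+2)\|Te\|
\le\frac{\|Tv\|+|v|}r .
\end{equation}
If $(\tau,s',r)$ is relevant, then so is $(\tau,s',4r)$. By~(\ref{onelevel}), the
numbers $f_r=\|T_{\tau,s',r}v\|+|v|$ satisfy $|f_r-f_{4r}|\le f_{4r}/r$, and they
equal $\|v\|+|v|$ for large $r$. Since $\sum_r1/r=4/(3r_0)$ is small, every
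relevant triple satisfies
\begin{equation}\label{alllevels}
\bigl|\,\|T_{\tau,s',r}v\|-\|v\|\,\bigr|\le(\|v\|+|v|)/8 .
\end{equation}

Second, we require that $T_{\tau,s',r}v=0$ whenever $|\tau-t|\le r$ and
$s'\le s-2r$. This includes~(\ref{placed2}). Counting rows, the number of these
constraints is at most
\[
\sum_r(2r+1)\sum_{s'\le s-2r}2\cdot3^{s'+r}
\le3\alpha\sum_r(2r+1)\,3^{-r}\le\alpha/10 .
\]

It remains to bound $|v|$. Let $\mu=\|v\|+(\|v\|+|v|)/8$. Consider a term
$(\tau,s',r)$ of~(\ref{metric}) with $y=s-s'<2r$; all other terms annihilate $v$.
Let $r'$ be the least of $r,4r,16r,\dots$ that is at least $2|y|$. Then
$(\tau,s',r')$ is relevant, and either $r'=r$ or $r'<8|y|$. Bounding the factors
between levels $r$ and $r'$ by their norms, and using~(\ref{alllevels}), we obtain
\begin{equation}\label{term}
\|T_{\tau,s',r}v\|^2\le\chi^{(r'-r)/3}\mu^2\le\chi^{3|y|}\mu^2 .
\end{equation}
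This term thus contributes at most
$\chi^{4y-17r+3|y|}\mu^2\le\chi^{-r-|y|}\mu^2$ to $|v|^2$. Summing over $y$,
$\tau$, and $r$ gives $|v|\le\mu$, that is, $|v|\le\frac97\|v\|$. Together
with~(\ref{alllevels}) for the triple $(t,s,r_0)$, this proves~(\ref{placed1}).
Finally, $\mu\le2\|v\|$, so~(\ref{term}) bounds the left-hand side
of~(\ref{placed3}) by $4\|v\|^2\sum_{x\ge2r_0}\chi^{-x}\le5\rho^2\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{progress}]
We condition on $\mathcal F_t$, which is independent of $g_t$. If
$a_t\le(1-\rho)\alpha$, then the step succeeds, because $a_{t+1}\le a_t$.
Otherwise, Lemma~\ref{placed} provides subspaces $\mathcal X\subset\mathcal N_t'$
and $\mathcal Y\subset\mathcal N_t$, both of dimension
$a=\lceil3\alpha/4\rceil$, on which (\ref{placed1})--(\ref{placed3}) hold. We
have $a\ge j$, because $\alpha\ge j$ and $j\le2$.

Write $R=R_{t,s}$, and let the columns of $X$ and $Y$ be orthonormal bases for
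$R\mathcal X$ and $R\mathcal Y$. By~(\ref{placed1}), these matrices have $a$
columns. They have at most $2\cdot3^{s+r_0}\le\kappa a$ rows, where
$\kappa=3^{r_0+1}$. Lemma~\ref{two}, with $x=2r_0$, selects $j$ indices $\nu$.
Fix all entries of $g_t$ except the $j$ entries $g_{t,\,s\bmod2r_0,\,\nu}$ with
these indices. It suffices to show that at most one of the $q^{j\phi}$ remaining
choices permits failure.

Suppose that two different choices $g$ and $g'$ permit failure, and let
$\zeta=\|g-g'\|_\infty\ge1/(2q)$. Let $\Delta=E_t(g-g')$, so that
\begin{equation}\label{sizes}
\|\Delta\|\le\rho^{22}\zeta,\qquad\eta\le2\rho^{44}\zeta .
\end{equation}
By Lemma~\ref{always}(c), each of $B_t+E_t(g)$ and $B_t+E_t(g')$ has more than
$(1-\rho)\alpha$ singular values less than $\eta$. Let $\mathcal Z$ be the
corresponding right singular subspace of the first matrix, and $\mathcal Z'$ the
corresponding left singular subspace of the second. As $\Delta$ is the difference
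of the two matrices,
\begin{equation}\label{diff}
|z'^*\Delta z|\le2\eta\,\|z'\|\,\|z\|
\quad\text{for }z\in\mathcal Z,\ z'\in\mathcal Z' .
\end{equation}

The component of $z\in\mathcal Z$ orthogonal to $P_t^{1/2}\mathcal N_t$ has norm
at most $\|B_tz\|\le(\eta+\rho^{22})\|z\|\le2\rho^{22}\|z\|$. Orthogonal
projection onto $P_t^{1/2}\mathcal N_t$ therefore retains at least half the length
of every $z\in\mathcal Z$. Since $\dim\mathcal N_t\le\alpha$, the projection of
$\mathcal Z$ has codimension less than $\rho\alpha$ in $P_t^{1/2}\mathcal N_t$.
The same applies to $\mathcal Z'$ and $P_t^{1/2}\mathcal N_t'$. Thus there are
subspaces $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$, of
codimensions less than $\rho\alpha$, such that, for $u\in\mathcal X_0$ and
$v\in\mathcal Y_0$, the vectors $P_t^{1/2}u$ and $P_t^{1/2}v$ are the projections
of some $z'\in\mathcal Z'$ and $z\in\mathcal Z$. Combining~(\ref{sizes}),
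(\ref{diff}), and~(\ref{placed1}) yields
\begin{multline}\label{upper}
|u^*P_t^{1/2}\Delta P_t^{1/2}v|
\le(2\eta+4\rho^{22}\|\Delta\|)\,\|z'\|\,\|z\|\\
\le32\rho^{44}\zeta\,\|u\|_t\|v\|_t
\le128\rho^{44}\zeta\,\chi^{-4s}\|u\|\,\|v\| .
\end{multline}

The matrix $P_t^{1/2}\Delta P_t^{1/2}$ is the sum~(\ref{Wt}) with $g-g'$ in place
of $g_t$. Only the terms with index $s'\equiv s$ modulo $2r_0$ are present, and
their inner sums have norms at most $2\zeta$. Let $D$ be the inner sum for
$s'=s$. The terms with $s'<s$ annihilate $v$, by~(\ref{placed2}).
By~(\ref{placed3}) and the Cauchy--Schwarz inequality, those with $s'>s$
contribute at most $10\rho^{42}\zeta\chi^{-4s}\|u\|\|v\|$ to the bilinear form
in~(\ref{upper}). Dividing by $\rho^{40}\chi^{-4s}$ and using~(\ref{placed1})
again, we find that
\[
|(Ru)^*D(Rv)|\le11\rho^2\zeta\,\|u\|\,\|v\|\le44\rho^2\zeta\,\|Ru\|\,\|Rv\|
\]
for $u\in\mathcal X_0$ and $v\in\mathcal Y_0$. Consequently, fewer than
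$2\rho\alpha$ singular values of $X^*DY$ exceed $44\rho^2\zeta$, and none exceeds
$2\zeta$. Hence
\[
\|X^*DY\|_F^2\le8\rho\alpha\zeta^2+a\,(44\rho^2\zeta)^2\le12\rho\,a\zeta^2 .
\]
But~(\ref{twobound}) gives $\|X^*DY\|_F^2\ge a\zeta^2/(48\kappa)^2$. Since
$\rho=3^{-41r_0}$ and $\kappa=3^{r_0+1}$, this is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, \emph{Sorting in
$c\log n$ parallel steps}, Combinatorica, 3 (1983), pp.~1--19.

\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy, \emph{The space complexity of
approximating the frequency moments}, J. Comput. System Sci., 58 (1999),
pp.~137--147.

\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava,
\emph{Pseudospectral shattering, the sign function, and diagonalization in nearly
matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.

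\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong, and M. Rudelson,
\emph{Well-conditioned oblivious perturbations in linear space},
arXiv:2604.23193, 2026.

\bibitem{Col} M. J. Colbrook, \emph{Deterministic regularisation of the
nonsymmetric eigenproblem}, arXiv:2611.28614, 2026.

\bibitem{GR} A. Gabizon and R. Raz, \emph{Deterministic extractors for affine
sources over large fields}, Combinatorica, 28 (2008), pp.~415--440.

\bibitem{GE} D. Gross and J. Eisert, \emph{Quantum Margulis expanders}, Quantum
Inf. Comput., 8 (2008); arXiv:0710.0651.

\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding
structure with randomness}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{KMN} D. Kane, R. Meka, and J. Nelson, \emph{Almost optimal explicit
Johnson--Lindenstrauss families}, in Proc. APPROX--RANDOM, 2011.

\bibitem{NN} J. Nelson and H. L. Nguyen, \emph{OSNAP: Faster numerical linear
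algebra algorithms via sparser subspace embeddings}, in Proc. 54th IEEE FOCS,
2013.

\bibitem{NZ} N. Nisan and D. Zuckerman, \emph{Randomness is linear in space},
J. Comput. System Sci., 52 (1996), pp.~43--52.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge
University Press, 2014.

\bibitem{RST} V. Rokhlin, A. Szlam, and M. Tygert, \emph{A randomized algorithm
for principal component analysis}, SIAM J. Matrix Anal. Appl., 31 (2009),
pp.~1100--1124; arXiv:0809.2274.

\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng, \emph{Smoothed analysis
of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal.
Appl., 28 (2006), pp.~446--476.

\bibitem{Sch} L. J. Schulman, \emph{Coding for interactive communication}, IEEE
Trans. Inform. Theory, 42 (1996), pp.~1745--1756.

\bibitem{SSZ} R. Shah, N. Srivastava, and E. Zeng, \emph{Sparse pseudospectral
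shattering}, arXiv:2411.19926, 2024 (revised 2026).

\end{thebibliography}

\end{document}
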